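# On the invertibility of input-dependent hydraulic delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hydraulic delay turns an input $u$ into the delivered signal $y=u\circ r_u$, where $\int_{r_u(t)}^t\phi(u)=1$. In this article, we ask whether $y$ determines $u$. We consider bounded continuous signals on the whole time axis and a positive, non-constant flow law $\phi$ of class $C^1$. Every such signal is delivered, either by exactly one input or by a continuum of inputs. The input is unique whenever $g=1/\phi(y)$ has Lipschitz constant below $\pi/2$. Among signals with $\sup g\le\rho\inf g$, the least Lipschitz constant at which uniqueness can fail is asymptotic to $(2+\sqrt2)/(\rho-1)$ as $\rho\to1$. With no smallness condition, the delay is a bijection on bounded signals with square integrable derivative. On bounded $\alpha$-Hölder signals having a limit at $+\infty$, it is a bijection if and only if $\alpha>1/2$.

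*Keywords:* Time varying delays, system inversion, motion planning, uniqueness, isoperimetric inequality.

## 1. INTRODUCTION

In many processes, the manipulated variable reaches the plant through a pipe whose flow rate it also sets. The resulting hydraulic delay depends on the very signal that it delays. Motion planning with control-dependent delays was considered in Petit et al. (1998), and prediction-based stabilization in Bresch-Pietri et al. (2014). Clerget et al. (2018) proposed an iterative algorithm for optimal control under such delays, whose analysis is detailed in Clerget and Petit (2021). More recently, control problems for a microfluidic device were formulated in Petit (2023), and Bekiaris-Liberis et al. (2024) achieved complete delay compensation by exploiting the structure of that device.

In the benchmark of Clerget et al. (2018), the plant sees only the delivered signal $y(t)=u(r_u(t))$. Each step of their algorithm freezes the delay law, and a frozen delay is an invertible change of time. It is natural to ask whether the true map $u\mapsto y$ is invertible too. The answer decides whether $y$ can serve as a decision variable, whether a feedforward input is well defined, and whether an outlet record determines the throughput. To the best of our knowledge, the injectivity of this map has not been studied.

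Measuring time in pumped volume, a classical device (see Zenger and Niemi (2009)), reduces the question to counting the entire solutions of $\theta'(s)=g(\theta(s+1))$ through a given point, where $g=1/\phi(y)$. The closest result that we know of is the small-delay theorem of Ryabov (see Driver (1968)), which yields uniqueness when the Lipschitz constant of $g$ is below $1/e$. In the other direction, long delays are known to produce coexisting periodic solutions, see Yanchuk and Perlikowski (2009) and Yanchuk and Sieber (2013). These results do not locate the transition between the two regimes.

In this paper, we raise the constant $1/e$ to $\pi/2$ for this equation, find the exact asymptotics of the transition at small amplitude, and find the critical Hölder exponent for transients. We will first state the problem and use a backward algorithm to describe the set of its solutions. We will then establish the uniqueness thresholds and treat transients. Finally, we will exhibit in closed form two inputs that deliver the same signal with different throughputs.

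## 2. NOTATIONS AND PROBLEM STATEMENT

We write $\|f\|$ for the supremum norm, $\operatorname{Lip}f$ for the Lipschitz constant, $[f]_\alpha$ for the $\alpha$-Hölder seminorm, and $\|f\|_\alpha=\|f\|+[f]_\alpha$. The Lebesgue measure of a set $I$ is $|I|$. Let $\mathcal B$ be the set of bounded continuous functions from $\mathbb R$ to $\mathbb R^p$. Unless stated otherwise, sets of functions carry the topology of locally uniform convergence.

*Assumption 1.* The flow law $\phi:\mathbb R^p\to(0;\infty)$ is continuously differentiable and not constant.

For $u\in\mathcal B$, define $r_u$ and $\mathcal Hu\in\mathcal B$ by

$$\int_{r_u(t)}^t\phi(u(\tau))\,\mathrm d\tau=1,\qquad \mathcal Hu=u\circ r_u \tag{1}$$

**Problem statement:** Given $y\in\mathcal B$, describe the set $\mathcal H^{-1}(y)$ and decide when it is a single point.

The whole time axis is the natural setting. On a finite horizon, the first part of $y$ is constrained by the initial content of the pipe, and the last part of $u$ is never delivered.

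We call

$$g(t)\triangleq 1/\phi(y(t))$$

the *static delay* of $y$. It is the delay that the constant input $y(t)$ would produce, so its slope is dimensionless. Throughout, $\gamma=1/g$, the constants $m,M$ satisfy $0<m\le g\le M$, and $\rho=M/m$.

## 3. ALGORITHM DESIGN

Given an increasing bijection $\theta$ of $\mathbb R$, set

$$\Phi^\sigma(t)=\theta(\theta^{-1}(t)+\sigma),\qquad R=\Phi^1,\qquad r=R^{-1}$$

*Definition 2.* A *clock* of $g$ is a function $\theta\in C^1(\mathbb R)$ such that $\theta(0)=0$ and

$$\theta'(s)=g(\theta(s+1)) \tag{2}$$

for all $s$. The set of clocks is denoted by $\Theta(g)$.

*Lemma 3.* The map $\theta\mapsto y\circ R$ is a continuous bijection from $\Theta(g)$ onto $\mathcal H^{-1}(y)$.

**Proof.** For $u\in\mathcal B$, let $V_u(t)=\int_0^t\phi(u)$, so that $r_u=V_u^{-1}(V_u-1)$. If $\mathcal Hu=y$ and $\theta=V_u^{-1}$, then $u=y\circ R$ and $\theta'(s)=1/\phi(u(\theta(s)))=g(\theta(s+1))$.

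Conversely, if $\theta$ is a clock and $u=y\circ R$, then $(\theta^{-1})'=\gamma\circ R=\phi(u)$. Hence $\theta=V_u^{-1}$, $r_u=r$ and $\mathcal Hu=y$. Continuity holds because all clocks have slopes in $[m;M]$. ∎

In particular, $u$ has the same range as $y$, so inversion preserves constraints on the input values.

Equation (2) can be integrated backward by the method of steps. Given a horizon $T$, this yields the following *backward sweep*:

- choose a guess $\theta:[0;\infty)\to\mathbb R$ with $\theta(0)=T$ and all difference quotients in $[m;M]$
- extend it to $[-1;0]$, $[-2;-1]$, and so on, by $\theta(s)=T-\int_{s+1}^1g(\theta(\sigma))\,\mathrm d\sigma$
- translate $s$ so that $\theta(0)=0$, and return $y\circ R$

*Theorem 4.* For every $y\in\mathcal B$, the set $\mathcal H^{-1}(y)$ is non-empty, compact and connected. It is therefore a single point or has the cardinality of the continuum. In the first case, the backward sweep converges to the unique input as $T\to+\infty$, whatever the guesses.

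**Proof.** Let $\mathcal K_T$ be the set of functions $\theta$ that vanish at $0$, have difference quotients in $[m;M]$, and satisfy (2) wherever $\theta(s)<T$. These are exactly the functions $\theta$ produced by the sweep.

The set of guesses is convex, and compact by the Arzelà–Ascoli theorem. Each integration step is continuous, and so is the translation since $m>0$. Hence $\mathcal K_T$ is non-empty, compact and connected.

These sets decrease as $T$ increases. Their intersection $\Theta(g)$ is therefore non-empty, compact and connected, and it contains every accumulation point of the sweeps. Lemma 3 gives the conclusion. ∎

*Remark 5.* The following reductions will be used repeatedly.

(a) *Scaling.* For $c>0$, the clocks of $cg(\cdot/c)$ are the functions $c\theta$ with $\theta\in\Theta(g)$. This operation preserves $\operatorname{Lip}g$ and $\rho$.

(b) *Tail.* The number of clocks depends only on the restriction of $g$ to any half-line $[T;\infty)$. Indeed, the sweep puts clocks in bijection with the increasing solutions of (2) on $[0;\infty)$ such that $\theta(0)=T$.

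(c) *Realization.* If $\nabla\phi(\bar u)\ne0$, then $1/\phi$ is a $C^1$ diffeomorphism from a short segment through $\bar u$ onto a neighbourhood of $1/\phi(\bar u)$. After scaling, any continuous $g$ uniformly close to $1$ is thus the static delay of a signal close to $\bar u$. This signal is periodic, Hölder or convergent if $g$ is.

We now collect some identities. The flow rate of a clock is $q\triangleq(\theta^{-1})'=\gamma\circ R$. It satisfies $\int_t^{R(t)}q=1$, and

$$r'=g\cdot(\gamma\circ R),\qquad R'=(g\circ R\circ R)\cdot(\gamma\circ R) \tag{3}$$

Thus $m\le R(t)-t\le M$, and $r',R'$ take values in $[1/\rho;\rho]$. Integrating (2) over $[s-1;s]$, where $\theta(s)=t$, gives for any constant $c$

$$t-r(t)=c+\int_t^{R(t)}(g-c)\,q\,\mathrm d\tau \tag{4}$$

To compare two clocks $\theta_0,\theta_1$, set

$$\delta=R_1-R_0,\qquad \Delta=r_1-r_0,\qquad R_\lambda=R_0+\lambda\delta\quad(0\le\lambda\le1)$$

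The function $\delta$ is $C^1$, bounded and Lipschitz. If it vanishes, the flow rates coincide, hence so do the clocks. From (4),

$$-\Delta(t)=\underbrace{\int_t^{R_0(t)}(g-c)(\gamma\circ R_1-\gamma\circ R_0)}_{\triangleq\,J(t)}+\int_{R_0(t)}^{R_1(t)}(g-c)\,\gamma\circ R_1 \tag{5}$$

Finally, since $\Delta\circ R_0=r_1\circ R_0-r_1\circ R_1$,

$$\Delta\circ R_0=-\delta\int_0^1r_1'\circ R_\lambda\,\mathrm d\lambda,\qquad\text{so that}\quad\|\delta\|\le\rho\|\Delta\| \tag{6}$$

## 4. UNIQUENESS THRESHOLDS

*Definition 6.* For $\rho>1$, the *critical slope* $\ell^*(\rho)$ is the infimum of $\operatorname{Lip}g$ over the positive functions $g$ that satisfy $\sup g\le\rho\inf g$ and have more than one clock.

Our main result is the following.

*Theorem 7.* Let $y\in\mathcal B$ have static delay $g$, with $\operatorname{Lip}g\le\ell$ and $\sup g\le\rho\inf g$. Set $\eta=\rho-1>0$. Then $y$ is delivered by exactly one input if

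$$\ell<\frac\pi2 \tag{7}$$

or if

$$\rho^3\eta\,\ell\left(\frac1{2+\sqrt2}+2\eta\right)+2\rho\eta<1 \tag{8}$$

Furthermore, (8) is asymptotically sharp:

$$\lim_{\rho\to1^+}(\rho-1)\,\ell^*(\rho)=2+\sqrt2 \tag{9}$$

Under Assumption 1, this limit is approached by periodic signals near any $\bar u$ such that $\nabla\phi(\bar u)\ne0$.

The constant in (9) has a geometric origin. Set $\kappa=2-\sqrt2$, so that $2/\kappa=2+\sqrt2$. The next lemma rests on the Cheeger inequality of the square when length is measured in the maximum norm. Anisotropic Cheeger problems are classical (see Kawohl and Novaga (2008)), and we include a direct proof of the case needed.

*Lemma 8.* Let $I$ be a compact interval, let $X,Y:I\to[-1;1]$ be $v$-Lipschitz, and let $f\in C^1(I)$. Then

$$\left|\int_IfXY'\right|\le(\kappa v|I|+4)\|f\|+2\int_I|f'|$$

**Proof.** Measure length by

$$\max(|\mathrm dX|,|\mathrm dY|)=\tfrac12|\mathrm d(X+Y)|+\tfrac12|\mathrm d(X-Y)|$$

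Consider a simple closed polygon in $Q=[-1;1]^2$, and let $w_\pm$ be the oscillation of $X\pm Y$ along it. Its length is at least $w_++w_-$. Let $K$ be its convex hull. By the Brunn–Minkowski inequality, the area of $K$ is at most that of $(K-K)/2$, which is contained in

$$Q\cap\{|X+Y|\le w_+/2\}\cap\{|X-Y|\le w_-/2\}$$

If $w_++w_-\le4$, this set has area at most $w_+w_-/2\le(w_++w_-)/2$. Otherwise, it is $Q$ minus four disjoint corner triangles with legs $c_\pm=2-w_\pm/2$. Since $8\kappa-2\kappa^2=4$, its area is then

$$4-c_+^2-c_-^2=\kappa(w_++w_-)-(c_+-\kappa)^2-(c_--\kappa)^2$$

In both cases, $|\oint X\,\mathrm dY|$ is at most $\kappa$ times the length. This extends to all closed polygons in $Q$, by splitting them into simple loops and retraced segments.

Now approximate an arc of $(X,Y)$ by inscribed polygons and close them with a chord. The chord has length at most $2$ and contributes at most $2$ to the integral. Hence, for every subinterval $I'$ of $I$,

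$$\left|\int_{I'}XY'\right|\le\kappa v|I'|+4$$

Write $f=\int_0^\infty(\mathbb 1_{\{f>z\}}-\mathbb 1_{\{f<-z\}})\,\mathrm dz$ and apply this bound on each connected component of these sets. Their total length integrates in $z$ to $\int_I|f|$. By the coarea formula, their number integrates to at most $\|f\|+\frac12\int_I|f'|$. The result follows. ∎

**Proof of Theorem 7.**

*Step 1: sufficiency of (7).* We estimate the area between the graphs of two flows. This is a nonlinear counterpart of the exterior products used for linear delay equations by Mallet-Paret and Nussbaum (2013).

Given two clocks, let $E_\sigma=|\Phi_1^\sigma-\Phi_0^\sigma|$. For $\sigma\in[0;1]$, equation (2) gives $\Phi_i^{-\sigma}(t)=t-\int_{1-\sigma}^1g(\Phi_i^z(t))\,\mathrm dz$. Hence

$$E_{-\sigma}(t)\le\ell\int_{1-\sigma}^1E_z(t)\,\mathrm dz \tag{10}$$

Let $\Omega$ be the set of points $(t,\tau)$ with $\tau$ strictly between $\Phi_0^\sigma(t)$ and $\Phi_1^\sigma(t)$. Equivalently, $t$ lies strictly between $\Phi_0^{-\sigma}(\tau)$ and $\Phi_1^{-\sigma}(\tau)$. The two families of sections of $\Omega$ thus have lengths $E_\sigma(t)$ and $E_{-\sigma}(\tau)$. Moreover, $|t-\tau|\le M$ on $\Omega$.

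For $\mu>0$, set $A(\sigma)=\int_{\mathbb R}e^{-\mu|t|}E_\sigma(t)\,\mathrm dt$, which is finite and continuous in $\sigma$. Fubini's theorem on $\Omega$ and (10) give

$$A(\sigma)\le e^{\mu M}A(-\sigma)\le e^{\mu M}\ell\int_{1-\sigma}^1A(z)\,\mathrm dz$$

Multiply by $\sin(\pi\sigma/2)$ and integrate. Since $\int_{1-z}^1\sin(\pi\sigma/2)\,\mathrm d\sigma=\frac2\pi\sin(\pi z/2)$, we obtain

$$\int_0^1A(\sigma)\sin\frac{\pi\sigma}2\,\mathrm d\sigma\le e^{\mu M}\,\frac{2\ell}\pi\int_0^1A(\sigma)\sin\frac{\pi\sigma}2\,\mathrm d\sigma$$

For small $\mu$, this forces $A=0$ on $[0;1]$. The two flows coincide, and so do the clocks $\theta_i(s)=\Phi_i^s(0)$.

*Step 2: sufficiency of (8).* By scaling, assume $1\le g\le\rho$, so that $\operatorname{Lip}\gamma\le\ell$. From (3) and $\|R_1\circ R_1-R_0\circ R_0\|\le(1+\rho)\|\delta\|$, we get

$$\|\delta'\|\le(1+2\rho)\,\ell\,\|\delta\| \tag{11}$$

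Take $c=(1+\rho)/2$ in (5), so that $|g-c|\le\eta/2$. Then

$$J(t)=\int_0^1\!\!\int_t^{R_0(t)}\delta\,(g-c)\,\gamma'\circ R_\lambda\;\mathrm d\tau\,\mathrm d\lambda$$

For fixed $\lambda$, the functions

$$X=\frac2\eta(g-c),\qquad Y=\frac{2\rho}\eta\Big(\gamma\circ R_\lambda-\frac c\rho\Big)$$

take values in $[-1;1]$ and are $v$-Lipschitz with $v=2\rho^2\ell/\eta$. Almost everywhere,

$$(g-c)\,\gamma'\circ R_\lambda=\frac{\eta^2}{4\rho}XY'+(g-c)(1-R_\lambda')\,\gamma'\circ R_\lambda$$

The last term is bounded by $\eta^2\ell/2$, and the interval of integration has length at most $\rho$. Lemma 8 with $f=\delta$, together with (11), yields

$$\|J\|\le\Big(\frac\kappa2\rho^2\eta\ell+\frac{\eta^2}\rho+\frac{1+3\rho}2\eta^2\ell\Big)\|\delta\|$$

The last integral in (5) is bounded by $\eta\|\delta\|/2$. Using (6),

$$\|\delta\|\le\rho\Big(\|J\|+\frac\eta2\|\delta\|\Big)\le\Big(\rho^3\eta\ell\Big(\frac\kappa2+2\eta\Big)+2\rho\eta\Big)\|\delta\|$$

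Hence (8) implies $\delta=0$. This also shows that $\liminf_{\rho\to1}(\rho-1)\ell^*(\rho)\ge2/\kappa$.

*Step 3: a family of periodic inputs.* We use the fact that a periodic solution reappears when the delay is increased by a period, as in Yanchuk and Perlikowski (2009). Let $W$ be Lipschitz, $1$-periodic and of zero mean, with $|W|\le1$. Consider

$$g(t)=1+\varepsilon W(t/P),\qquad\Gamma(\nu)=\int_0^1W(x)W(x+\nu)\,\mathrm dx$$

On the complete metric space of continuous functions with $\psi(x+1)=\psi(x)+1$, equipped with the supremum distance, define

$$(F_\nu\psi)(x)=\frac1b\int_0^x\big(1+\varepsilon W(\psi(z+\nu))\big)\,\mathrm dz,\qquad b=1+\varepsilon\int_0^1W(\psi)$$

This map has Lipschitz constant $O(\varepsilon)$, uniformly in $\nu$. For small $\varepsilon$, it has a unique fixed point $\psi_\nu(x)=x+O(\varepsilon)$. The corresponding value $b(\nu)$ is continuous and $1$-periodic in $\nu$. Since $W$ has zero mean,

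$$0=b\int_0^1W(\psi_\nu)\psi_\nu'=\int_0^1W(\psi_\nu)+\varepsilon\int_0^1W(\psi_\nu(x))\,W(\psi_\nu(x+\nu))\,\mathrm dx$$

Therefore, uniformly in $\nu$,

$$b(\nu)=1-\varepsilon^2\Gamma(\nu)+O(\varepsilon^3) \tag{12}$$

Each root of $b(\nu)=P\nu$ gives a clock $\theta(s)=P\psi_\nu(\nu s)$ of $g$. Its mean slope is $P\nu$, so distinct roots give distinct clocks.

*Step 4: sharpness.* Cutting corner triangles with legs $\kappa$ from $Q$ leaves a regular octagon. Its perimeter in the maximum norm is $L=4\sqrt2$ and its area is $\kappa L$. Let $(X,Y)$ travel counterclockwise around it with period $1$, at constant speed in that norm, and take $W=X$.

Then $\operatorname{Lip}W=L$. By symmetry, $Y(x)=W(x-\frac14)$ and $W(x+\frac12)=-W(x)$. The function $\Gamma$ is even and $C^1$, and it satisfies $\Gamma(\nu+\frac12)=-\Gamma(\nu)$. Hence

$$\Gamma(\tfrac14)=0,\qquad-\Gamma'(\tfrac14)=\Gamma'(-\tfrac14)=\oint X\,\mathrm dY=\kappa L$$

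Fix $k>1/(\kappa L)$. For a large integer $n$, take $P=1/(n+\frac14)$ and $\varepsilon^2=kP$. With $\nu=n+\frac14+z$, equation (12) reads

$$\frac{b(\nu)}P-\nu=-k\Gamma(\tfrac14+z)-z+O(\varepsilon)$$

The function $-k\Gamma(\frac14+z)-z$ vanishes at $0$ with positive derivative, and tends to $\mp\infty$ as $z\to\pm\infty$. It thus takes alternating signs at four fixed points. For large $n$, it follows that $g$ has at least three clocks.

For this $g$, we have $\rho_n=(1+\varepsilon)/(1-\varepsilon)$ and $(\rho_n-1)\operatorname{Lip}g\to2kL$. The function $\ell^*$ is non-increasing and $(\rho_{n+1}-1)/(\rho_n-1)\to1$. Hence

$$\limsup_{\rho\to1}\,(\rho-1)\ell^*(\rho)\le2kL$$

Letting $k$ decrease to $1/(\kappa L)$ proves (9). Remark 5(c) gives the last assertion. ∎

*Remark 9.* Step 3 applies to a sinusoidal $W$. For fixed small $\varepsilon$, (12) shows that $b$ is not constant. Every closed unit interval contained in $(\min b/P;\max b/P)$ then contains a root of $b(\nu)=P\nu$. The number of distinct mean flow rates compatible with a small sinusoidal ripple of $g$ therefore grows at least linearly with its frequency.

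## 5. TRANSIENT SIGNALS

The counterexamples above oscillate forever, whereas dynamic optimization is mostly concerned with transients. For $0<\alpha\le1$, let $\mathcal S^\alpha$ be the set of $u\in\mathcal B$ with $[u]_\alpha<\infty$ that have a limit at $+\infty$. Let $\mathcal E$ be the set of locally absolutely continuous $u\in\mathcal B$ with $\dot u\in L^2(\mathbb R)$. These are the bounded inputs for which the rate penalty of Clerget et al. (2018) is finite on the whole axis.

*Theorem 10.* Under Assumption 1, $\mathcal H$ is a bijection of $\mathcal E$ onto itself. It is a bijection of $\mathcal S^\alpha$ onto itself if and only if $\alpha>1/2$.

**Proof.** Since $r_u$ is an increasing bi-Lipschitz bijection, $u$ belongs to one of these classes if and only if $\mathcal Hu$ does. By Theorem 4, only injectivity is in question.

*Step 1: the class $\mathcal E$.* By Remark 5(b), we may replace $g$ by $g(\max(\cdot,T))$. This makes $\|\gamma'\|_{L^2}$ arbitrarily small, with $m$ and $M$ unchanged. Subtracting the identities $\int_t^{R_i(t)}\gamma\circ R_i=1$ gives

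$$\frac{|\delta(t)|}M\le\|\delta\|\int_0^1\!\!\int_t^{R_0(t)}|\gamma'\circ R_\lambda|\,\mathrm d\tau\,\mathrm d\lambda\le\sqrt{M\rho}\;\|\gamma'\|_{L^2}\|\delta\|$$

Hence $\delta=0$.

*Step 2: the case $\alpha>1/2$.* Choose $\beta\in(\frac12;\alpha)$. By scaling, assume $g(+\infty)=1$. After the same truncation, interpolation between $\|\cdot\|$ and $[\cdot]_\alpha$ gives $\|g-1\|_\beta+\|\gamma-1\|_\beta\le\varepsilon$, with $\varepsilon\le\frac12$ as small as desired. Below, $C$ depends only on $\beta$. By (3), the functions $r_i'$, $R_\lambda'$ and their reciprocals have norm $\|\cdot\|_\beta$ at most $C$.

Since $2\beta>1$, the inequality of Young (1936) gives $|\int_If\,\mathrm dk|\le C\|f\|_\beta[k]_\beta|I|^\beta$ on intervals of length at most $2$. For smooth $\gamma$, we have

$$\int_If\,(\gamma\circ R_1-\gamma\circ R_0)=\int_0^1\Big(\int_I\frac{f\delta}{R_\lambda'}\,\mathrm d(\gamma\circ R_\lambda)\Big)\mathrm d\lambda$$

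Mollifying $\gamma$ while keeping $R_0,R_1$ fixed, we deduce in general that

$$\Big|\int_If\,(\gamma\circ R_1-\gamma\circ R_0)\Big|\le C\varepsilon\,\|f\|_\beta\,\|\delta\|_\beta\,|I|^\beta \tag{13}$$

Taking $f=g-1$ and using (5) with $c=1$ gives $\|\Delta\|\le C\varepsilon\|\delta\|_\beta$. By (3), $\Delta'=g\,(\gamma\circ R_1-\gamma\circ R_0)$, so (13) with $f=g$ bounds the increments of $\Delta$ on intervals of length at most $2$. Together, these bounds give $\|\Delta\|_\beta\le C\varepsilon\|\delta\|_\beta$.

Finally, the identity in (6) gives $\|\delta\|_\beta\le C\|\Delta\|_\beta$. Since $\|\delta\|_\beta$ is finite, $\delta=0$ for small $\varepsilon$.

*Step 3: a decaying chirp.* Since $\mathcal S^{1/2}\subset\mathcal S^\alpha$ for $\alpha\le\frac12$, one counterexample suffices. We need a phase whose frequency grows, but which advances by $\pi/2$ modulo $2\pi$ over most unit intervals. Let

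$$Z=\bigcup_{j\ge0}\Big[\frac{21j}{20};\frac{21j+1}{20}\Big]$$

Define $\psi(t)=\pi t/2$ on $[0;1]$ and

$$\psi(t+1)=\psi(t)+\frac\pi2+40\pi\,\big|Z\cap[0;t]\big|\qquad(t\ge0)$$

Outside $Z$, we have $\psi(t+1)-\psi(t)\equiv\pi/2$ modulo $2\pi$. Any unit interval meets $Z$ in measure at most $1/20$. For almost every $t\ge0$, exactly one of $t,t+1,\dots,t+20$ lies in $Z$. Thus $\psi'(t+21)=\psi'(t)+40\pi$, and

$$\psi'(t)=\omega(t)+O(1),\qquad\omega(t)\triangleq40\pi t/21$$

Set $\varepsilon(t)=\sqrt{3/\omega(t)}$ and $g=1+h$, where $h=\varepsilon\sin\psi$ for $t\ge t_0$ and $h=h(t_0)$ for $t\le t_0$. Take $t_0$ large enough for Remark 5(c) to apply and for $\varepsilon(t_0)\le\frac14$ to hold. For $t_0\le t\le t'\le t+1$,

$$|h(t')-h(t)|\le C\min\big(t^{-1/2},\,t^{1/2}(t'-t)\big)\le C\sqrt{t'-t}$$

Hence $g$, after scaling, is the static delay of a signal in $\mathcal S^{1/2}$.

*Step 4: two clocks for the chirp.* Fix $\zeta\in\{-1,1\}$ and take $m=\frac12$, $M=2$. For large $T$, run the sweep from the guess whose flow rate is

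$$q=1+\zeta\,(h-\varepsilon^2/2)\quad\text{on }[T;\infty)$$

Before $T$, the flow rate is $q=\gamma\circ R=1-h\circ R+O(\varepsilon^2)$. All estimates below concern large times, with constants independent of $T$.

The quantities $q$, $R(t)-t$ and $R'=q/(q\circ R)$ are all $1+O(\varepsilon)$. On an interval $I$ of bounded length, $\varepsilon$ varies by $O(\varepsilon^3)$ and $\omega$ by $O(1)$, so we may freeze them. Almost everywhere on $I$,

$$\psi'=\omega\,(1+O(\varepsilon^2)),\qquad(\psi+\psi\circ R)'=2\omega\,(1+O(\varepsilon))$$

Comparing the integrands with exact derivatives, we get $\int_I\sin\psi=O(\varepsilon^2)$, $\int_I\cos2\psi=O(\varepsilon^2)$ and $\int_I\cos(\psi+\psi\circ R)=O(\varepsilon)$. Expanding the products of sines then yields

$$\int_Ihq=\frac{\varepsilon^2}2\int_IG+O(\varepsilon^3),\qquad G=\begin{cases}-\cos(\psi\circ R-\psi)&\text{before }T\\ \zeta&\text{after }T\end{cases} \tag{14}$$

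Let $x(t)=\omega(t)(R(t)-t-1)$. Since $\psi(R(t))-\psi(t+1)=x(t)+O(\varepsilon)$, we have

$$G(t)=\sin x(t)+O(\varepsilon)\qquad(t<T,\ t\notin Z) \tag{15}$$

We claim that $\zeta x\in[1;2]$ on $[t_1;T]$, for some $t_1$ independent of $T$. For $t\in[T;R(T)]$, the sweep gives $r(t)=T-\int_t^{R(T)}gq$. Using $\int_T^{R(T)}q=1$, we find

$$t-r(t)-1=\int_T^t(1-q)+\int_t^{R(T)}hq=\zeta\,\frac{\varepsilon^2}2+O(\varepsilon^3)$$

Thus $\zeta x=\frac32+O(\varepsilon)$ on $[r(T);T]$.

For $t\le T$, identity (4) is valid for the sweep. With $c=1$ and (14), it gives

$$x(r(t))=\frac32\int_t^{t+1}G+O(\varepsilon)$$

Suppose that $\zeta x\in[1;2]$ on $[t;T]$. We have $|G|\le1$ everywhere, and $\sin\ge0.84$ on $[1;2]$. Hence, by (15),

$$\frac32\Big(\frac{19}{20}\cdot0.84-\frac1{20}\Big)-O(\varepsilon)\le\zeta x(r(t))\le\frac32+O(\varepsilon)$$

The constant on the left equals $1.122$. So $\zeta x(r(t))\in[1;2]$ as soon as $t$ exceeds a fixed $t_1$. Induction over the intervals between successive iterates of $T$ under $r$ proves the claim.

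Let $T\to\infty$ along a subsequence, as in the proof of Theorem 4. We obtain a clock with $\zeta\,(R(t)-t-1)>0$ for all $t\ge t_1$. The two values of $\zeta$ give two distinct clocks. ∎

## 6. AN EXPLICIT EXAMPLE

We now show that the constant in (7) cannot be replaced by $4$. Take $p=1$ and $\phi(u)=e^u$. For $a>0$, set

$$\rho=e^a,\qquad\ell=2a,\qquad P=2(\rho-1)/\ell$$

Let $g$ be the $P$-periodic triangular wave equal to $1+\ell|t|$ for $|t|\le P/2$, and let $y=-\log g$.

Since $\int_0^P\gamma=1$, the solution of $\theta'=g(\theta)$, $\theta(0)=0$, satisfies $\theta(s+1)=\theta(s)+P$. It is therefore a clock. The corresponding input is $u=y$, with constant delay $P$.

To obtain a second clock, let

$$A'=\ell B,\qquad B'=-\ell A,\qquad(A,B)(0)=(1,\rho)$$

The point $(A,B)$ moves along a circular arc and reaches $(\rho,1)$ at

$$s_*=\frac{\pi/2-2\arctan e^{-a}}{2a}$$

For $s\in[0;s_*]$, set

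$$\theta(s)=\frac{A(s)-1}\ell,\qquad\theta(s+s_*)=P-\frac{B(s)-1}\ell$$

and extend by $\theta(s+2s_*)=\theta(s)+P$. On $[0;s_*]$, we have $g(\theta(s))=A(s)$ and $g(\theta(s+s_*))=B(s)$. It follows that $\theta'(s)=g(\theta(s+s_*))$ for all $s$.

Now $s_*\to\frac12$ as $a\to0$, while $s_*<0.33$ for $a=2$. Some $a\in(0;2)$ thus gives $s_*=\frac13$ (numerically, $a\approx1.92$). For this value, $\theta(s+1)=\theta(s+s_*)+P$, so $\theta$ is a clock.

The two inputs deliver exactly the same signal, with mean flow rates $1/P$ and $2/(3P)$. Together with Theorem 7, this proves

$$\frac\pi2\le\ell^*(\rho)<4\qquad\text{for all }\rho\ge e^2$$

## 7. CONCLUSION

In this paper, we have shown that a hydraulic delay can deliver any bounded continuous signal on the whole time axis, and that it may do so in a continuum of ways. At small amplitude, the worst-case threshold for uniqueness is set by the product of the slope and the relative oscillation of the static delay, with critical value $2+\sqrt2$. For signals that settle, the critical Hölder exponent is $1/2$.

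On bounded inputs with square integrable derivative, the delivered signal is a legitimate change of variable, which removes the delay from a plant $\dot x=f(x,u\circ r_u)$. A prescribed initial content of the pipe then becomes a constraint on the new variable, which we have not studied. The exact limit of $\ell^*(\rho)$ as $\rho\to\infty$, which lies in $[\pi/2;4)$, also remains to be determined.

## REFERENCES

Bekiaris-Liberis, N., Bresch-Pietri, D., and Petit, N. (2024). Compensation of input-dependent hydraulic input delay for a model of a microfluidic process under Zweifach–Fung effect. *Automatica*, 160, 111428.

Bresch-Pietri, D., Chauvin, J., and Petit, N. (2014). Prediction-based stabilization of linear systems subject to input-dependent input delay of integral-type. *IEEE Transactions on Automatic Control*, 59, 2385–2399.

Clerget, C.H., Grimaldi, J.P., Chèbre, M., and Petit, N. (2018). An iterative algorithm for dynamic optimization of systems with input-dependent hydraulic delays. In *10th IFAC International Symposium on Advanced Control of Chemical Processes*.

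Clerget, C.H. and Petit, N. (2021). Optimal control of systems subject to input-dependent hydraulic delays. *IEEE Transactions on Automatic Control*, 66(1), 245–260.

Driver, R.D. (1968). On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. *SIAM Review*, 10, 329–341.

Kawohl, B. and Novaga, M. (2008). The $p$-Laplace eigenvalue problem as $p\to1$ and Cheeger sets in a Finsler metric. *Journal of Convex Analysis*, 15, 623–634.

Mallet-Paret, J. and Nussbaum, R.D. (2013). Tensor products, positive linear operators, and delay-differential equations. *Journal of Dynamics and Differential Equations*, 25, 843–905.

Petit, N. (2023). Control of microfluidic separation processes governed by the Zweifach–Fung effect. *Journal of Process Control*, 132, 103124.

Petit, N., Creff, Y., and Rouchon, P. (1998). Motion planning for two classes of nonlinear systems with delays depending on the control. In *37th IEEE Conference on Decision and Control*.

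Yanchuk, S. and Perlikowski, P. (2009). Delay and periodicity. *Physical Review E*, 79, 046221.

Yanchuk, S. and Sieber, J. (2013). Relative equilibria and relative periodic solutions in systems with time-delay and $S^1$ symmetry. arXiv:1306.3327.

Young, L.C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 251–282.

Zenger, K. and Niemi, A.J. (2009). Modelling and control of a class of time-varying continuous flow processes. *Journal of Process Control*, 19.
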